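# THE CRITICAL TEMPERATURE OF TYPE II SPARSE LEARNING COST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The latent variances of a sparse Bayesian model can be either integrated out or optimized. The two treatments are joined by the distributions proportional to $\exp(-\beta\mathcal L/2)$, where $\mathcal L$ is the Type II cost function: $\beta=1$ gives the exact posterior and $\beta\to\infty$ gives the Type II estimate. This paper asks how much of this path is computationally accessible. For the cost function singled out by Wipf, Palmer, Rao and Kreutz-Delgado, which interpolates between sparse Bayesian learning (SBL) and basis pursuit (BP), the boundary is exactly $\beta=1$. For every dictionary and every $\beta\le1$, a Gibbs sampler that updates one variance at a time mixes in polynomial time, although $\mathcal L$ is non-convex. For every fixed $\beta>1$, no polynomial-time sampler exists unless NP = RP. With $N$ measurements, $\beta=1+O(1/N)$ is still tractable, while $\beta\approx1+N^{-\zeta}$ is hard for each $0<\zeta<1$. The positive result rests on a convexity theorem: the non-separable implicit prior associated with any $\beta\le1$ is log-concave.

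***Index Terms*—** sparse priors, latent variable models, Type II methods, annealing, log-concavity, computational phase transitions

## 1. INTRODUCTION

Consider observations produced by the linear model

$$y=\Phi x+\epsilon,\tag{1}$$

where $\Phi\in\mathbb R^{N\times M}$ has unit-norm columns $\phi_i$ and $\epsilon\sim\mathcal N(0,\lambda I)$ with $\lambda>0$. A sparse prior is commonly built by giving each weight $x_i$ a centered Gaussian law with a latent variance $\gamma_i\geq 0$, whose hyperprior is proportional to $e^{-f(\gamma_i)/2}$. *Type I methods* eliminate $\gamma$ and optimize $x$. *Type II methods*, such as SBL [2], integrate out $x$ and minimize

$$\mathcal L(\gamma)=y^T\Sigma^{-1}y+\log|\Sigma|+\sum_{i=1}^Mf(\gamma_i),\qquad \Sigma=\lambda I+\Phi\,\mathrm{diag}(\gamma)\,\Phi^T.\tag{2}$$

Wipf et al. [1] compared these methods through their cost functions. Requiring sparse local minima led them to concave, nondecreasing $f$. Requiring in addition that a one-column signal produce no spurious minimum left only $f(z)=\alpha z$, which has SBL and BP as limits. They also observed that Type II estimation is MAP estimation under a non-separable implicit prior, a view developed in [3].

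In [1], optimization is a substitute for integration over $\gamma$. Yet for the very $f$ selected there, the integral is that of the Bayesian lasso [4], whose posterior over $x$ is log-concave. This non-convex cost function therefore has a Gibbs distribution that is easy to sample at one particular temperature. To examine the other temperatures, define

$$\pi_\beta(\gamma)=\frac{e^{-\beta\mathcal L(\gamma)/2}}{Z_\beta(y)},\qquad Z_\beta(y)=\int_{\mathbb R_+^M}e^{-\beta\mathcal L(\gamma)/2}\,d\gamma.\tag{3}$$

Annealing methods for marginal MAP estimation follow such a path [5]. For which $\beta$ can $\pi_\beta$ be sampled efficiently on every dictionary?

The closest earlier result concerns $\beta=1$, where Lee and Zhang [6] prove polynomial mixing of a data augmentation sampler for the Bayesian lasso. That case relies on $|\Sigma|^{-1/2}$ being a Gaussian integral, a representation unavailable for fractional powers. Nickisch and Seeger [7] prove convexity of certain variational Type II costs, but (2) with $f(z)=\alpha z$ is concave when $y=0$. Hardness is known for optimizing separable concave penalties [8], and spike-and-slab posteriors can be sampled under assumptions on the dictionary [9]. We know of no earlier determination of the complexity of (3) for $\beta\ne1$.

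We begin by deriving an implicit prior for each $\beta\le1$ and proving that it is log-concave (Theorem 1). After stating two tractability conditions, we deduce a Poincaré inequality (Theorem 2) and polynomial mixing (Theorem 3) for arbitrary dictionaries. We conclude by showing that both conditions fail immediately beyond $\beta=1$, and that no other concave nondecreasing $f$ avoids this (Theorem 4).

## 2. THE IMPLICIT PRIOR AT POSITIVE TEMPERATURE

In this section and Section 4, $f(z)=\alpha z$ with $\alpha>0$, the columns may have any norm at most one, and $C,c$ denote positive absolute constants. Rename $(\alpha\beta\gamma,\ \alpha\beta\lambda,\ \beta\sqrt\alpha\,y)$ as $(\gamma,\lambda,y)$. In these units,

$$\pi_\beta(\gamma)\propto|\Sigma|^{-\beta/2}\exp\left(-\tfrac12y^T\Sigma^{-1}y-\tfrac12\|\gamma\|_1\right).\tag{4}$$

Thus $\beta$ is also the weight on the log-determinant, which is sent to zero in [1] to recover Type I methods.

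Assume $0<\beta\le1$, and put $\theta=(1-\beta)/2$ and $h(\gamma)=|\Sigma|^\theta$. The function $h$ is positive, nondecreasing and of polynomial growth. The joint density

$$p(x,\gamma)\propto e^{-\|y-\Phi x\|_2^2/2\lambda}\;h(\gamma)\prod_i\mathcal N(x_i;0,\gamma_i)e^{-\gamma_i/2}\tag{5}$$

has $\gamma$-marginal $\pi_\beta$. Its $x$-marginal is proportional to $e^{-\|y-\Phi x\|_2^2/2\lambda-g(x)}$, where

$$e^{-g(x)}=\int h(\gamma)\prod_i\mathcal N(x_i;0,\gamma_i)e^{-\gamma_i/2}\,d\gamma\tag{6}$$

is the implicit prior. It is Laplacian at $\beta=1$ and generally non-separable otherwise.

To study it, let $\mu_z(s)=(2\pi s)^{-1/2}e^{z-z^2/2s-s/2}$ for $s>0$ and $z\ge0$. This generalized inverse Gaussian density has mean $1+z$. For $t>-1/2$ its Laplace transform is

$$\frac{e^{-z(\sqrt{1+2t}-1)}}{\sqrt{1+2t}}=\exp\int_0^\infty(e^{-ts}-1)\nu_z(s)\,ds,\qquad \nu_z(s)=e^{-s/2}\left(\frac1{2s}+\frac{z}{\sqrt{2\pi}\,s^{3/2}}\right).\tag{7}$$

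With $|x|$ taken coordinatewise,

$$g(x)=\|x\|_1-\log H(|x|),\qquad H(z)=\int h(\gamma)\prod_i\mu_{z_i}(\gamma_i)\,d\gamma.\tag{8}$$

Let $\mathcal X=\{se_i:s\ge0,\ 1\le i\le M\}$. By (7), a vector with density $\prod_i\mu_{z_i}$ is the sum of the points of a Poisson process on $\mathcal X$ with intensity $\nu_{z_i}$ on axis $i$. The intensity is *affine* in $z$, which turns convexity of $g$ into a variance bound for a point process.

The next two lemmas supply that bound. Their ideas are known. Strong log-concavity of fractional powers of determinants is due to Anari et al. [10, Corollary 1.8], and the operator argument is of the Bochner type used in [11, 12] (see also [13]). We prove the versions needed here.

**Lemma 1.** Let $\omega$ be a probability measure on $\mathcal X$ with all moments finite, and let $(a_1,\dots,a_n)$ have law proportional to $h(\sum_ja_j)\prod_j\omega(da_j)$. Write $D_jF=F-\mathrm E[F\mid a_l,\ l\ne j]$. Every symmetric $F\in L^2$ satisfies $\mathrm{Var}\,F\le\sum_j\mathrm E(D_jF)^2$.

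*Proof:* Condition on all points except two, $a$ and $b$, and let $\Sigma_0$ be the covariance in (2) formed from the conditioned points. For $a=se_i$, set

$$v_a=\sqrt s\,\Sigma_0^{-1/2}\phi_i,\qquad r_a=(1+\|v_a\|_2^2)^\theta,\qquad w_a=\frac{v_a}{\sqrt{1+\|v_a\|_2^2}}.$$

The conditional density of $(a,b)$ relative to $\omega\otimes\omega$ is proportional to

$$|I+v_av_a^T+v_bv_b^T|^\theta=r_ar_b\left(1-\langle w_a,w_b\rangle^2\right)^\theta=r_ar_b\Big(1-\sum_{l\ge1}c_l\langle w_a,w_b\rangle^{2l}\Big).$$

Here $c_l\ge0$ and $\sum_l c_l\le1$, because $0\le\theta\le1$. The displayed quantity is at least $r_a$, so $\int|u|r\,d\omega<\infty$ whenever $u(a)$ is square integrable.

Each kernel $\langle w_a,w_b\rangle^{2l}$ is positive semidefinite. Hence $Q(u)=\mathrm E[u(a)u(b)]$ is nonpositive whenever $\int ur\,d\omega=0$. If instead $\mathrm Eu(a)=0$, choose $t$ with $\int(u-t)r\,d\omega=0$. Then $Q(u)+t^2=Q(u-t)\le0$, so again $Q(u)\le0$.

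Subtract from $F$ its conditional mean, and let $u(a)=\mathrm E[F\mid a]$. By symmetry $\mathrm E[F\mid b]=u(b)$, and expansion gives

$$\mathrm E[(F-u(a))(F-u(b))]=\mathrm E[(F-u(a)-u(b))^2]-Q(u)\ge0.$$

Removing the conditioning yields $\langle D_iF,D_jF\rangle\ge0$ for $i\ne j$.

The $D_j$ are orthogonal projections, and $\mathcal A=\sum_jD_j$ preserves symmetric functions. On that subspace we have shown $\mathcal A^2\succeq\mathcal A\succeq0$, so the spectrum lies in $\{0\}\cup[1,\infty)$. Since $h>0$, the law is equivalent to a product measure, and the kernel of $\mathcal A$ consists of constants. Therefore $\mathrm{Var}\,F\le\langle F,\mathcal AF\rangle$. ■

**Lemma 2.** Let $\xi$ be a Poisson process on $\mathcal X\setminus\{0\}$ whose intensity $\nu$ has finite mass and finite moments. Let a tilde denote its law reweighted by $h(\sum_{a\in\xi}a)$. If $F(\xi)/(1+\#\xi)$ is bounded, then

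$$\widetilde{\mathrm{Var}}\,F\le\widetilde{\mathrm E}\sum_{a\in\xi}\big(F(\xi)-F(\xi\setminus a)\big)^2.$$

*Proof:* Write $|\nu|$ for the mass. Apply Lemma 1 with $\omega=(1-|\nu|/n)\delta_0+\nu/n$, evaluating $F$ on the nonzero points. Conditional expectation is the best $L^2$ approximation, so $\mathrm E(D_jF)^2\le\mathrm E(F-F|_{a_j=0})^2$. This proves the claim for a binomial process. Before reweighting, its density relative to the Poisson process is at most $e^{|\nu|}$ and tends to one. Dominated convergence completes the proof. ■

**Theorem 1.** For every dictionary and every $0<\beta\le1$, the penalty $g$ is convex, nondecreasing in each $|x_i|$, and 1-Lipschitz in the $\ell_1$ norm. Consequently $Z_\beta(y)$ is log-concave in $y$.

*Proof:* Define $H_k$ like $H$, retaining only Poisson points $se_i$ with $s>1/k$. Fix $z\in(0,\infty)^M$ and $v\in\mathbb R^M$, and let $\nu$ be the retained intensity at $z$. The intensity at $z+tv$ is $(1+tw)\nu$, where $|w|\le\max_i|v_i|/z_i$. The Poisson likelihood ratio gives, for small $t$,

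$$\frac{H_k(z+tv)}{H_k(z)}=e^{-t\int w\,d\nu}\;\widetilde{\mathrm E}\prod_{a\in\xi}(1+tw(a)).$$

By Lemma 2,

$$\frac{d^2}{dt^2}\log H_k(z+tv)\Big|_{t=0}=\widetilde{\mathrm{Var}}\sum_{a\in\xi}w(a)-\widetilde{\mathrm E}\sum_{a\in\xi}w(a)^2\le0.$$

Monotone convergence gives $H_k\uparrow H$. Thus $\log H$ is concave on the open orthant, and on its closure because (6) is continuous.

By (8), $g$ is convex on $\mathbb R_+^M$. By (6), it depends only on $|x|$ and is nondecreasing in each $|x_i|$. Together these facts give convexity on $\mathbb R^M$.

The function $H$ is nondecreasing because both $h$ and the intensities are. With $\vee$ denoting the coordinatewise maximum, it follows that $g(x')\le g(|x|\vee|x'|)\le g(x)+\|x-x'\|_1$. Finally,

$$Z_\beta(y)\propto\int e^{-\|y-\Phi x\|_2^2/2\lambda-g(x)}\,dx,\tag{9}$$

and marginals of log-concave functions are log-concave by Prékopa's theorem. ■

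Related results for one-dimensional Gaussian mixtures appear in [14]. The range of $\beta$ cannot be enlarged: Lemma 6 shows that log-concavity of $Z_\beta$ fails for every $\beta>1$, already when $N=M=1$.

## 3. TRACTABILITY CONDITIONS

We evaluate a family of instances with rational data by two criteria. Here *polynomial time* means polynomial in the input length, $\|y\|_2$, $\lambda^{\pm1}$, $\alpha^{\pm1}$, $\beta^{\pm1}$ and $1/\varepsilon$. The positive and negative results both use this convention.

**Condition S.** *A randomized polynomial-time algorithm outputs $\hat\gamma\geq0$ that can be coupled with $\gamma\sim\pi_\beta$ so that $\Pr(\|\hat\gamma-\gamma\|_1>\varepsilon)\le\varepsilon$.*

An annealing method must accomplish this in order to reach equilibrium at $\beta$.

**Condition E.** *A randomized polynomial-time algorithm estimates $\log Z_\beta(y)$ within $\varepsilon$, with probability at least $3/4$.*

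At $\beta=1$ this is computation of the model evidence.

## 4. ANALYSIS AT HIGH TEMPERATURE

We continue with $\beta\le1$ and the units of (4). Expectations refer to (5). Define

$$R=M+\min_x\left\{\frac{\|y-\Phi x\|_2^2}{2\lambda}+\|x\|_1\right\}.$$

When $y$ is in the range of $\Phi$, $R$ is at most $M$ plus the BP objective value, however small $\lambda$ is. Three intermediate results lead to the Poincaré inequality.

**Lemma 3.** $\mathrm Ee^{\|\gamma\|_1/4}\le e^R$ and $\mathrm E\|x\|_1\le\mathrm E\|\gamma\|_1\le4R$.

*Proof:* Let $I(y)$ be the integral of the right side of (4), and let $x^*$ attain the minimum defining $R$. Substitute $x=x^*+x'$ in (9) and use $g(x^*+x')\le\|x^*\|_1+g(x')$. Averaging over $\pm x'$ turns the cross term into a hyperbolic cosine, which is at least one. Hence $I(y)\ge e^{M-R}I(0)$.

Next, drop the quadratic term, substitute $\gamma=2\gamma'$ and use monotonicity of $|\Sigma|$ to obtain

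$$I(y)\,\mathrm Ee^{\|\gamma\|_1/4}\le\int|\Sigma|^{-\beta/2}e^{-\|\gamma\|_1/4}\,d\gamma\le2^MI(0).$$

This proves the first bound, and Jensen's inequality gives $\mathrm E\|\gamma\|_1\le4R$. Given all other variables, $\gamma_i$ has density $\mu_{|x_i|}$ reweighted by a nondecreasing function. Its conditional mean is therefore at least $1+|x_i|$. ■

**Lemma 4.** If $F(\gamma)$ is bounded with bounded continuous gradient, then

$$\mathrm{Var}(F\mid x)\le2\,\mathrm E\Big[\sum_i(1+\gamma_i)(\partial_iF)^2\,\Big|\,x\Big].$$

*Proof:* Put $z=|x|$. Apply Lemma 2 to $F$ evaluated at the sum of the points with $s>1/k$. Rewrite the result using Mecke's formula for a Poisson process, $\mathrm E\sum_{a\in\xi}G(a,\xi)=\int\mathrm E\,G(a,\xi\cup a)\,\nu(da)$. Letting $k\to\infty$ gives

$$H(z)\,\mathrm{Var}(F\mid x)\le\sum_i\iint h(\gamma+se_i)\big(F(\gamma+se_i)-F(\gamma)\big)^2\nu_{z_i}(s)\,ds\prod_j\mu_{z_j}(\gamma_j)\,d\gamma.$$

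The limit is justified by domination by a multiple of $s^2h(\gamma+se_i)$.

Consider term $i$, fix the other coordinates, and suppress them from the notation. Use $(F(\gamma_i+s)-F(\gamma_i))^2\le s\int_{\gamma_i}^{\gamma_i+s}F'(t)^2dt$, and write $\gamma_i=t-v$ and $s=v+r$. The resulting bound is

$$\int_0^\infty F'(t)^2\int_0^t\mu(t-v)\int_0^\infty h(t+r)\,(v+r)\,\nu(v+r)\,dr\,dv\,dt.$$

Three facts control the inner integrals:

- The determinant is affine in $t$ with nonnegative coefficients, so $h(t+r)\le h(t)(1+\theta r/t)$.
- By (7), $(v+r)\nu(v+r)\le v\nu(v)e^{-r/2}$.
- Differentiating the Laplace transform (7) shows that $\int_0^t\mu(t-v)\,v\nu(v)\,dv=t\mu(t)$.

The bound is thus at most $\int F'(t)^2(2t+4\theta)h(t)\mu(t)\,dt$, and $4\theta\le2$. ■

The next lemma follows the overlap-and-isoperimetry scheme used at $\beta=1$ in [6]. It needs two published results.

- (*Isoperimetry* [15, 16].) Let $p$ be a log-concave probability measure on $\mathbb R^M$. If $S_1,S_2,S_3$ is a measurable partition with $S_1$ and $S_2$ at Euclidean distance $d$, then $p(S_3)\ge c\,d\,p(S_1)p(S_2)/\mathrm E_p\|x\|_2$.
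- (*Cheeger's inequality* [17].) Let $P$ be a Markov kernel reversible for $p$. If $\int_SP(x,S^c)\,dp\ge\kappa\,p(S)$ whenever $p(S)\le1/2$, then $\langle G,PG\rangle\le(1-\kappa^2/8)\|G\|^2$ for all mean-zero $G\in L^2(p)$.

**Lemma 5.** Every $F\in L^2(\pi_\beta)$ satisfies $\mathrm{Var}\,F\le CMR^2\,\mathrm E\,\mathrm{Var}(F\mid x)$.

*Proof:* Let $P$ be the kernel that draws $\gamma$ given $x$ and then a new $x$ given $\gamma$. It is reversible for the $x$-marginal $p$, which is log-concave by Theorem 1. For $z=|x|\vee|x'|$, equation (6) and Theorem 1 give

$$p(\gamma\mid x)\ge e^{g(x)-g(z)}p(\gamma\mid z)\ge e^{-\|x-x'\|_1}p(\gamma\mid z).$$

The same lower bound holds for $p(\gamma\mid x')$. So the total variation distance between $P(x,\cdot)$ and $P(x',\cdot)$ is at most $\sqrt M\|x-x'\|_2$.

Given $S$ with $p(S)\le1/2$, put

$$S_1=\{x\in S:P(x,S^c)<1/4\},\qquad S_2=\{x\in S^c:P(x,S)<1/4\},$$

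and let $S_3$ be the remainder. The distance between $S_1$ and $S_2$ is at least $1/(2\sqrt M)$. Reversibility gives $\int_SP(x,S^c)\,dp\ge p(S_3)/8$.

Either $p(S_3)\ge p(S)/2$, or else $p(S_1)\ge p(S)/2$ and $p(S_2)\ge1/4$. In the latter case isoperimetry and Lemma 3 give $p(S_3)\ge c\,p(S)/(\sqrt MR)$. Cheeger's inequality therefore applies with $\kappa=c/(\sqrt MR)$.

On mean-zero functions, $P=TT^*$ with $TF=\mathrm E[F\mid x]$. Hence $\|T\|^2\le1-\kappa^2/8$. The claim follows from $\mathrm E\,\mathrm{Var}(F\mid x)=\mathrm{Var}\,F-\mathrm{Var}(TF)$. ■

Combining Lemmas 4 and 5 proves the following.

**Theorem 2.** For every dictionary, every $0<\beta\le1$ and every $F$ as in Lemma 4,

$$\mathrm{Var}_{\pi_\beta}F\le CMR^2\;\mathrm E_{\pi_\beta}\sum_i(1+\gamma_i)(\partial_iF)^2.$$

Now consider the sampler that repeatedly picks a uniformly random $i$ and redraws $\gamma_i$ from its conditional law under $\pi_\beta$. It is a stochastic counterpart of coordinatewise evidence maximization [18]. General results relating Poincaré inequalities to such samplers appear in [19]. We give a direct argument.

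**Theorem 3.** Let $0<\beta\le1$ and $0<\varepsilon<1$, and put $\Lambda=1+1/\lambda$ and $L=M(1+\log\Lambda)+\|y\|_2^2/\lambda+\log(1/\varepsilon)$. Start the sampler from independent exponential variables of rate $\Lambda/2$. After $CM^4\Lambda^2R^2L^2$ steps, its law is within $\varepsilon$ of $\pi_\beta$ in total variation.

*Proof:* Unmarked norms are in $L^2(\pi_\beta)$. Let $D_iF=F-\mathrm E[F\mid\gamma_j,\ j\ne i]$ and $\mathcal D(F)=\sum_i\|D_iF\|^2$. We have

$$-\partial_i\log\pi_\beta=\tfrac12\left(1+\beta\phi_i^T\Sigma^{-1}\phi_i-(\phi_i^T\Sigma^{-1}y)^2\right)\le\Lambda/2.\tag{10}$$

Set $\eta=1/(M\Lambda)$. For $u\in[0,\eta]^M$, (10) gives $\pi_\beta(\gamma)\le2\pi_\beta(\gamma+u)$. Therefore $\|G(\cdot+u)\|\le\sqrt2\|G\|$ for every $G$.

Choose a smooth density $\chi$ supported in $(0,\eta)$ with $\int|\chi'|\le C/\eta$. For bounded $F$, define $\bar F(\gamma)=\int F(\gamma+u)\prod_i\chi(u_i)\,du$. A difference of $F$ along coordinate $i$ equals the same difference of $D_iF$. Shifting one coordinate at a time thus gives $\|F-\bar F\|^2\le8M\mathcal D(F)$. Since $\int\chi'=0$, we may also replace $F$ by $D_iF$ in the integral for $\partial_i\bar F$. Consequently

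$$\|\partial_i\bar F\|\le C\eta^{-1}\|D_iF\|,\qquad\|\partial_i\bar F\|_\infty\le C\eta^{-1}\|F\|_\infty.$$

Apply Theorem 2 to $\bar F$, split the expectation at $\|\gamma\|_1=t\ge1$, and bound the tail using Lemma 3. With $K=CM^3\Lambda^2R^2$, this yields

$$\mathrm{Var}\,F\le K\left(t\,\mathcal D(F)+Me^{R-t/8}\|F\|_\infty^2\right).\tag{11}$$

Let $F_k$ be the density of the chain after $k$ steps relative to $\pi_\beta$. Because $0\le\log|\Sigma/\lambda|\le\|\gamma\|_1/\lambda$,

$$\pi_\beta(\gamma)\ge2^{-M}\exp\left(-\|y\|_2^2/2\lambda-\Lambda\|\gamma\|_1/2\right).$$

Hence $\|F_k\|_\infty\le\|F_0\|_\infty\le B$, where $B=\Lambda^Me^{\|y\|_2^2/2\lambda}$.

The transition operator is an average of orthogonal projections, so $\mathrm{Var}\,F_{k+1}\le\mathrm{Var}\,F_k-\mathcal D(F_k)/M$. Take $t=8R+8\log(2KMB^2/\varepsilon^2)\le CL$. As long as $\mathrm{Var}\,F_k\ge\varepsilon^2$, (11) shows that each step multiplies the variance by at most $1-1/(2KMt)$. After $\lceil2KMt\log(B^2/\varepsilon^2)\rceil$ steps the variance is at most $\varepsilon^2$, which implies the claim. ■

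**Corollary 1.** For $f(z)=\alpha z$ and any fixed $c_0\ge0$, Conditions S and E hold on all dictionaries throughout $0<\beta\le1+c_0/N$.

*Proof:* First let $\beta\le1$. By the formula in (10), $\log\pi_\beta$ has a polynomial Lipschitz constant. By (4), every one-coordinate conditional law gives $(t,\infty)$ mass at most $e^{\|y\|_2^2/2\lambda-t/2}$. Run the sampler on a grid of polynomial extent and sufficiently small inverse-polynomial mesh. It can then be coupled to stay in the same cell as the exact chain for all the required steps, with probability at least $1-\varepsilon$. This gives Condition S.

For Condition E, replace $\Phi$ by $\sqrt t\,\Phi$ in $\Sigma$, for $0\le t\le1$. The integral of (4) is explicit at $t=0$, and its logarithmic derivative in $t$ is

$$\tfrac12\,\mathrm E\sum_i\gamma_i\left[(\phi_i^T\Sigma^{-1}y)^2-\beta\phi_i^T\Sigma^{-1}\phi_i\right].$$

The brackets are polynomially bounded and Lipschitz, and Lemma 3 permits truncation of $\|\gamma\|_1$ at a polynomial level. Monte Carlo integration over $t$ and $\gamma$ therefore suffices.

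For $1<\beta\le1+c_0/N$, the right side of (4) equals its version with $\beta=1$ times $w=|\Sigma/\lambda|^{-(\beta-1)/2}$. The arithmetic-geometric mean inequality gives

$$1\ge w\ge\big(1+\|\gamma\|_1/(N\lambda)\big)^{-c_0/2}.$$

By Lemma 3 and Jensen's inequality, the mean of $w$ under the $\beta=1$ law is at least $(1+4R/(N\lambda))^{-c_0/2}$. Rejection sampling gives Condition S, and estimating the acceptance probability gives Condition E. ■

## 5. ANALYSIS AT LOW TEMPERATURE

We return to the original units and take $\beta\ge1$. Let $f$ be continuous, concave and nondecreasing on $[0,\infty)$, and assume that $e^{-\beta f/2}$ can be normalized to a probability density $\rho$. Constants may now depend on fixed model parameters. Define

$$\psi(x)=\int_0^\infty(\lambda+\gamma)^{-\beta/2}\exp\left(-\frac{\beta x^2}{2(\lambda+\gamma)}\right)\rho(\gamma)\,d\gamma,\qquad V(x)=\log\frac{\psi(0)}{\psi(x)}.$$

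Up to a constant factor, $\psi$ is $Z_\beta$ for $N=M=1$. The function $V$ is smooth and even, and increases strictly from $0$ to $\infty$ on $[0,\infty)$.

**Lemma 6.** Unless $\beta=1$ and $f$ is affine, $V$ is not convex. Moreover, if $f(z)=\alpha z$ and $\delta=\beta-1\in(0,1]$, then for large $x$, uniformly in $\delta$,

$$V(x)=\beta\sqrt\alpha\,x+\tfrac\delta2\log x+d_\delta+O(\delta+e^{-cx}),\tag{12}$$

where $d_\delta$ is bounded and does not depend on $x$.

*Proof:* We use the fact that a convex function on $[0,\infty)$ that is $o(x)$ must be nonincreasing. Let $\alpha=\lim_{s\to\infty}f(s)/s$.

If $\alpha=0$, restricting the integral to $[Kx,Kx+1]$ gives $V(x)\le\beta x/(2K)+o(x)$ for every $K$. Thus $V=o(x)$, and since $V$ increases it is not convex.

If $\alpha>0$, substitute $s=\alpha\beta(\lambda+\gamma)$, and put $s_0=\alpha\beta\lambda$ and $z=\beta\sqrt\alpha\,x$. Then $\psi(x)\propto e^{-z}J(z)$, where

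$$J(z)=\int_{s_0}^\infty\varphi(s)\mu_z(s)\,ds,\qquad\varphi(s)=s^{-(\beta-1)/2}e^{-\beta(f(\gamma)-\alpha\gamma)/2}.$$

The function $\varphi$ is continuous, positive, nonincreasing and nonconstant, and $\log\varphi(s)=o(s)$. Chernoff's bound and (7) give $\mu_z([z/2,2z])\ge1-Ce^{-cz}$. It follows that $J(z)\to\varphi(\infty)$ and $\log J(z)=o(z)$. For $\varphi(s)=s^{-\delta/2}$, the same concentration bound gives (12).

If $V$ were convex, $-\log J$ would be convex and hence nonincreasing, so $J\le\varphi(\infty)$. However, $\varphi>\varphi(\infty)$ on some interval $[s_1,s_2]$ with $s_0<s_1<s_2$, and

$$\frac{\mu_z((0,s_0))}{\mu_z([s_1,s_2])}\le Ce^{-z^2(1/s_0-1/s_1)/2}\longrightarrow0.$$

For large $z$ we therefore have

$$J(z)-\varphi(\infty)=\int_{s_0}^\infty(\varphi-\varphi(\infty))\,d\mu_z-\varphi(\infty)\mu_z((0,s_0))>0,$$

a contradiction. ■

We next turn this non-convexity into double wells that encode binary choices, as in hardness proofs for separable penalties [8]. The additional task is to control the non-separable determinant.

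Fix a rational $b>0$ and put $W(u)=V(b+u)+V(b-u)$. For an integer $j\ge1$ and an odd integer $p\ge3$, set

$$m'=j^2,\qquad m=j^2(p^2-3)/2,\qquad q=2m+3m'=(jp)^2.$$

Given a 3-regular graph $G$ on $n$ vertices, form $A\in\{0,1\}^{N\times n}$ and $y\in\mathbb R^N$ as follows.

- Each vertex $v$ contributes $2m$ rows $e_v^T$. Half have observation $b$ and half have observation $-b$.
- Each edge $vw$ contributes $m'$ rows $(e_v+e_w)^T$ with observation $0$.

Let $\Phi$ consist of $I_N$ followed by $q$ copies of $A/\sqrt q$. This dictionary is rational, has unit-norm columns, and satisfies $N=n(2m+3m'/2)$ and $N<M\le3N$. Define

$$\Psi(G)=\log\frac{Z_\beta(0)}{Z_\beta(y)},\qquad \ell(r)=-\log\mathrm E\left[(1+q\tau/\lambda)^{-\beta/2}e^{-\beta r^2/2\tau}\right],$$

where $\tau$ is the average of $q$ independent draws from $\rho$. Let $\mathrm{uc}(G)$ be the least number of edges left uncut by a bipartition of $G$. Let $G_0$ be any bipartite 3-regular graph on $n$ vertices, which exists for even $n\ge6$.

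**Lemma 7.** Suppose $r>0$ is a global minimizer of $W$, $0<r'<r$, and

$$m\Big(\min_{|u|\le r'}W(u)-W(r)\Big)\ge3m'V(2r').\tag{13}$$

Then

$$m'V(2r')\,\mathrm{uc}(G)-2n\ell(r)\le\Psi(G)-\Psi(G_0)\le m'V(2r)\,\mathrm{uc}(G)+2n\ell(r).$$

*Proof:* We have $\Sigma=D+ATA^T$ with $D$ and $T$ diagonal. The entries of $D$ are $\lambda$ plus the variances of the identity columns. The entry $\tau_v$ of $T$ is the average of the $q$ variances attached to vertex $v$. Put

$$Z_*=\Big(\int_0^\infty e^{-\beta f/2}\Big)^M\psi(0)^N,\qquad \mathcal E(u)=\sum_{l=1}^NV(y_l-(Au)_l).$$

Since $\beta\ge1$ and $|\Sigma|\ge|D|$, Gaussian integration gives

$$|\Sigma|^{-\beta/2}e^{-\beta y^T\Sigma^{-1}y/2}\le|D|^{-\beta/2}\,\mathrm E_{u\sim\mathcal N(0,T/\beta)}\,e^{-\beta(y-Au)^TD^{-1}(y-Au)/2}.$$

Integrating over $D$ first yields $Z_\beta(y)/Z_*\le e^{-\min\mathcal E}$.

In the other direction, every $u$ satisfies $y^T\Sigma^{-1}y\le(y-Au)^TD^{-1}(y-Au)+u^TT^{-1}u$. Hadamard's inequality gives

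$$|\Sigma|/|D|=|I+T^{1/2}A^TD^{-1}AT^{1/2}|\le\prod_v(1+q\tau_v/\lambda).$$

So $Z_\beta(y)/Z_*\ge e^{-\mathcal E(u)-n\ell(r)}$ whenever $\|u\|_\infty\le r$. The same bounds with zero observations give $e^{-n\ell(r)}\le Z_\beta(0)/Z_*\le1$. Hence

$$\min\mathcal E-n\ell(r)\le\Psi(G)\le\mathcal E(u)+n\ell(r)\qquad(\|u\|_\infty\le r).\tag{14}$$

By construction,

$$\mathcal E(u)=m\sum_vW(u_v)+m'\sum_{vw}V(u_v+u_w).$$

Setting $u_v=\pm r$ according to an optimal cut gives the value $nmW(r)+m'V(2r)\,\mathrm{uc}(G)$.

For an arbitrary $u$, partition the vertices by sign. An uncut edge with both $|u_v|,|u_w|>r'$ contributes at least $m'V(2r')$. Every other uncut edge touches a vertex with $|u_v|\le r'$, and by (13) that vertex's excess over $mW(r)$ pays for all three of its edges. Thus $\min\mathcal E\ge nmW(r)+m'V(2r')\,\mathrm{uc}(G)$.

Insert these bounds in (14) and subtract the corresponding bounds for $G_0$, where $\mathrm{uc}(G_0)=0$. ■

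We use the following result of Berman and Karpinski [20]. There are constants $0<c_1<c_2$ for which it is NP-hard to distinguish 3-regular graphs with $\mathrm{uc}(G)\le c_1n$ from those with $\mathrm{uc}(G)\ge c_2n$.

**Theorem 4.** Unless NP = RP, Conditions S and E both fail in each of the following settings, even with $M\le3N$.

1. The parameters $\lambda>0$, $\beta\ge1$ and $f$ are fixed as above, and either $\beta>1$ or $f$ is not affine. In this case it is NP-hard even to approximate $\log Z_\beta$ within $\varepsilon_0N$, for some $\varepsilon_0>0$.
2. The parameters $\lambda,\alpha>0$ and $0<\zeta<1$ are fixed, $f(z)=\alpha z$, and $\beta=1+1/\lceil N^\zeta\rceil$.

*Proof:* Condition E allows $\Psi(G)$ to be estimated within an additive constant. So does Condition S, because

$$\Psi(G)=\beta\int_0^1t\;\mathrm E_{ty}\big[y^T\Sigma^{-1}y\big]\,dt,$$

where $\mathrm E_{ty}$ uses $\pi_\beta$ with observation $ty$. The averaged function is bounded by $\|y\|_2^2/\lambda$ and is Lipschitz in $\gamma$ with constant $\|y\|_2^2/\lambda^2$. Since NP $\subseteq$ BPP implies NP = RP, it suffices to show that $\Psi(G)-\Psi(G_0)$ separates the two classes of graphs.

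*Setting 1.* By Lemma 6, choose a rational $b>0$ with $V''(b)<0$. Then $W''(0)<0$, so the smallest nonnegative global minimizer $r$ of $W$ is positive. Choose $r'\in(0,r)$ with $c_2V(2r')>c_1V(2r)$. The difference on the left of (13) is positive, so some fixed $p$ makes (13) hold for every $j$.

We claim that $\ell(r)=o(q)$ as $j\to\infty$. All $q$ draws are at most $q$ with probability $\rho([0,q])^q=e^{-o(q)}$. Conditional on this they are independent, and each is at least $1$ with probability at least $\rho([1,2])>0$. With conditional probability tending to one, $\tau$ therefore lies between a positive constant and $q$. This proves the claim.

Since $q=p^2m'$, we can fix $j$ so that

$$m'\big(c_2V(2r')-c_1V(2r)\big)>4\ell(r).$$

Lemma 7 now places the two classes on opposite sides of a fixed rational multiple of $n$, with a gap proportional to $n$. As $N$ is also proportional to $n$, both assertions follow.

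*Setting 2.* Take $b=j=n$ and $p=2n^K+1$, where the integer $K\ge1$ satisfies $(2K+3)(1-\zeta)>5$. The instance has polynomial size, $\delta=\beta-1$ is inverse polynomial in $n$, and $m\delta\ge n^4$ for large $n$.

Fix $\sigma\in(c_1/c_2,1)$ and put $r'=\sigma n$. With $w_0=2\beta\sqrt\alpha\,n+2d_\delta$, equation (12) gives

$$W(u)=w_0+\delta\log n+O(\delta)\quad(|u|\le r'),\qquad W(n-\sqrt n)=w_0+\tfrac34\delta\log n+O(\delta).$$

Also, $W$ increases on $[n,\infty)$. For large $n$, a nonnegative global minimizer $r$ therefore lies in $(r',n]$, and the difference in (13) is at least $\delta$. The right side of (13) is $O(n^3)$, so (13) holds.

Here $\tau$ is an average of exponential variables with mean $2/(\alpha\beta)$. Hence $\ell(r)=O(\log q+r^2)=O(n^2)$. By Lemma 7 and (12), the difference $\Psi(G)-\Psi(G_0)$ is at most $(2\sqrt\alpha\,c_1+o(1))n^4$ on the first class and at least $(2\sqrt\alpha\,\sigma c_2+o(1))n^4$ on the second. These ranges are separated. ■

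## 6. DISCUSSION

For the cost function selected in [1], the exact Bayesian posterior lies on the boundary of what can be computed. The local minima of $\mathcal L$ do not depend on $\beta$, yet for $\beta\le1$ they cannot prevent polynomial mixing on any dictionary. Any fixed amount of further cooling is intractable in the worst case. In particular, annealing by replication of $x$ [5] already faces a hard distribution with two replicas.

A heuristic explains the location of the threshold. For large weights $\mu_z$ concentrates near $z$, so (8) suggests

$$g(x)\approx\|x\|_1+\frac{\beta-1}2\log\left|\lambda I+\Phi\,\mathrm{diag}(|x|)\,\Phi^T\right|.$$

The concave log-determinant, which distinguishes Type II methods from BP, enters with a coefficient that changes sign at $\beta=1$.

The hardness result also applies to untempered models with $k\ge2$ observation vectors sharing the same variances. When the vectors coincide, the posterior over $\gamma$ is $\pi_k$ with $f$ replaced by $f/k$. Thus no proper hyperprior with continuous, concave, nondecreasing $f$ makes that posterior tractable on all dictionaries, unless NP = RP.

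There are three limitations. The threshold refers to Lebesgue measure on the variances, the parameterization in which (2) is written. The hardness is worst-case and leaves open what happens for random dictionaries. Finally, our running time is polynomial in $1/\lambda$, although the constant in Theorem 2 stays bounded as $\lambda\to0$ for $y$ in the range of $\Phi$. Whether the coordinate sampler needs only a logarithmic dependence on the noise level remains open.
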